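# Diversity Maximization within 1/2 − ε via Randomized Core-sets of Size k/m + O_ε(1)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider choosing $k$ of $n$ points in a metric space so as to maximize the sum of their pairwise distances, when the points are split at random among $m$ machines and each machine reports one small subset. Epasto, Mirrokni and Zadimoghaddam gave core-sets of size at most $k/m+2$ for this problem. Their guarantee approaches $1/2$ only when both $k/m$ and $m$ are large, and falls to $1/4$ as $k/m\to0$. We obtain expected approximation factor $1/2-\varepsilon$ for all $k$ and $m$, in polynomial time for fixed $\varepsilon$, with core-sets of size $\max\{k/m+2,\,C(\varepsilon)\}$. The constant $C(\varepsilon)$ is exponential in $\mathrm{poly}(1/\varepsilon)$, but is independent of $n,k,m$ and the metric. We also show that, in the worst case, size-$s$ core-sets computed from local distances cannot beat $1/2-\Omega(1/s^2)$, regardless of running time. In that model, when $k=O(m)$, constant-size core-sets can therefore approach the factor $1/2$ but cannot attain it.

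## 1 INTRODUCTION

Selecting a few mutually dissimilar items is a basic step in summarizing data. A standard formulation, called *remote-clique* or *maximum dispersion*, asks for $k$ points with the largest sum of pairwise distances. On one machine it has a $1/2$-approximation [10], which is optimal in polynomial time under the Planted Clique Conjecture [3].

For data spread over many machines, *composable core-sets* [12, 13] give algorithms with a single round of communication: each machine sends a subset of its points, and a solution is chosen from their union. We ask how few points per machine suffice to approach the sequential factor $1/2$.

### 1.1 Preliminaries

Let $N$ be a set of $n$ points with metric $dist$. For $S\subseteq N$, let $Div(S)$ be the sum of $dist$ over unordered pairs in $S$. We extend distance functions bilinearly to measures, identifying a set with its counting measure. Thus $dist(x,S)$ is a sum, while $dist(x,\nu)$ is an expectation if $\nu$ is a distribution. We write $y_+=\max\{y,0\}$.

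**Diversity Maximization.** Given $2\le k\le n$, we seek a set of at most $k$ points maximizing $Div$. Fix an optimal set $\mathrm{OPT}$ of size $k$, and put $\mathrm{AvgOpt}=Div(\mathrm{OPT})/\binom k2$.

**Randomized Composable Core-sets [13].** A *random clustering* $T_1,\dots,T_m$ sends each point independently to a uniformly random machine. Throughout, $d=k/m$.

**Definition 1.** *Suppose $\mathrm{ALG}$ maps each $T\subseteq N$ to at most $s$ points of $T$, and let $U=\bigcup_i\mathrm{ALG}(T_i)$. We call $\mathrm{ALG}$ an $\alpha$-approximate randomized composable core-set of size $s$ if, on every instance,*
$$\mathbb E\Big[\max_{S\subseteq U,\ |S|\le k}Div(S)\Big]\ge\alpha\,Div(\mathrm{OPT}).$$
*The expectation is over the clustering and any coins of $\mathrm{ALG}$.*

**Distributed Approximation Algorithm.** A coordinator receives the core-sets and computes a solution inside $U$. The *distributed approximation factor* is the worst-case ratio of its expected diversity to $Div(\mathrm{OPT})$. A lower bound on this factor also holds for the core-set. In one of our algorithms, machines tag each reported point with the step that selected it.

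### 1.2 Our Contributions

The closest earlier result is that of Epasto, Mirrokni and Zadimoghaddam [6]. With size $2\lceil d/2\rceil$, they obtain the factor $f(d)-O(m^{-1/3}+1/k)$. Here $f(d)\to1/4$ as $d\to0$, and $f(d)=1/2-\Theta(1/\sqrt d)$ for large $d$. We prove the following.

- **Factor $1/2-\varepsilon$ for all $k$ and $m$** (Theorem 2). The size is at most $\max\{d+2,C(\varepsilon)\}$. In particular, when $m\ge k$, a number of points per machine depending only on $\varepsilon$ suffices.
- **Faster convergence at the size used in [6]** (Theorem 3). If $n\ge2k$, size $2\lceil d/2\rceil$ gives the factor $1/2-6/d$, with no error term in $m$. This improves on [6] for large $d$.
- **An unconditional barrier** (Theorem 10). For large $k$ and $m\ge k^2$, size-$s$ core-sets computed from local distances have factor at most $1/2-1/(1000s^2)$.

Our $C(\varepsilon)$ is too large for practical use. We leave open the gap between it and the lower bound $\Omega(\varepsilon^{-1/2})$ implied by Theorem 10.

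Other constructions use at least $k$ points per machine. These include core-sets for arbitrary partitions [12], the randomized core-sets of [1] (with factor $8/25$, as reported in [6]), and core-sets for doubling metrics [4]. For monotone submodular maximization, by contrast with our result, the best worst-case factor at size $s<k$ is $\Theta(\sqrt{s/k})$ [13].

Several of our tools have earlier sources. Bounding diversity through matchings is due to Hassin, Rubinstein and Tamir [10], and folding a linear term into edge weights appears in [8]. A version of Lemma 5(c) appears in [5]. Enumerating rounded statistics follows the spirit of partition testing [7], and randomized thresholds are a standard device in replicable learning [11]. Our hard instance hides important points among accidental singletons, as Assadi and Khanna [2] do for graph problems.

## 2 ALGORITHMS

We use one algorithm for large $d$ and another for bounded $d$. The first is the algorithm of [6], with the greedy matching of [10] in place of a maximum-weight matching. Ties are broken by a fixed rule throughout.

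**Algorithm 1: Pairs$(T,r)$**

1. Remove a farthest pair from $T$. Do this $r$ times, or until fewer than two points remain.
2. Return the removed pairs.

**Algorithm 2: Distributed Pairs**

1. Each machine runs Pairs with $r=\lceil d/2\rceil$.
2. Output the $\lfloor k/2\rfloor$ longest returned pairs, or all of them if there are fewer.

When $d$ is bounded, a solution draws on many machines, and no machine sees the distances between their outputs. Our second algorithm lets the machines sample from nearly the same subpopulations of $N$ without communicating. A subpopulation is described by lower bounds on average distances to earlier subpopulations.

Fix an integer $L\ge100$ and set
$$\eta=\frac1L,\quad M=L^2,\quad R=2L^3,\quad K=L^{100M},\quad \gamma=\frac{\eta}{3(M+1)}.$$
For $1\le u\le M$, let $\theta_u=3\gamma(M+1-u)$ and $I_u=[\theta_u+\gamma,\theta_u+2\gamma]$.

A *profile* of length $t\le M$ is an array $\pi=(c_{u,j})_{1\le j<u\le t}$ of multiples of $\gamma$ in $[0,1]$. The empty array has length one. A *scale* is a number $\Delta\in\{2^i:i\in\mathbb Z\}$, and it defines the metric $\delta=\min\{dist/\Delta,1\}$.

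Given a scale, a profile and a nonempty $X\subseteq N$, we define distributions $\nu_1^X,\dots,\nu_t^X$ in order. For $i\le u$, put
$$\varphi^X_{u,i}(x)=\max_{j<i}\big(c_{u,j}-\delta(x,\nu_j^X)\big)_+,\qquad B_u^X(\theta)=\{x\in X:\varphi^X_{u,u}(x)\le\theta\},$$
where an empty maximum is zero. To sample from $\nu_u^X$, choose $\theta$ uniformly in $I_u$, and then a uniform point of $B_u^X(\theta)$, or of $X$ if that set is empty. In particular, $\nu_1^X$ is uniform on $X$. Write $\nu_\pi^X=\nu_t^X$ and $\varphi_\pi^X=\varphi_{t,t}^X$.

**Algorithm 3: Profiles$(T)$**

1. Run Pairs$(T,R)$. Let $T^\circ$ be the remaining set and $\tau$ its diameter, with $\tau=0$ if $|T^\circ|\le1$. Report the pairs and $\min\{R,|T^\circ|\}$ *spare* points of $T^\circ$.
2. *Try* every scale $\Delta\in[\tau,L\tau]$. That is, for every profile $\pi$:
   - (a) report $\{x\in T:\varphi_\pi^T(x)\le\gamma\}$ if it has at most $3K$ points;
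   - (b) report $M$ numbered samples from $\nu_\pi^T$.
3. Report $M$ numbered *default* samples, uniform on $T$.

All draws are independent, and an empty machine reports nothing.

Suppose $d\le M$. Assign each *slot* $j\in\{1,\dots,k\}$ in advance to a distinct pair (machine, sample number). Let $X_j(\Delta,\pi)$ be the corresponding sample from Step 2(b), or the corresponding default sample if that machine did not try $\Delta$. Slots of empty machines are skipped. Let $w(S)$ be the maximum weight of a matching in $S$.

**Algorithm 4: Distributed Profiles**

1. Each machine runs Profiles. Let $U$ be the set of reported points.
2. Enumerate all scales tried by some machine, and one tried by none. For each such $\Delta$, each $0\le h\le k$, and each list of profiles $\pi_1,\dots,\pi_L$ extended with period $L$, form $F=\{X_j(\Delta,\pi_j):j\le h\}$.
3. For each such $F$ and each $0\le a\le\min\{k-h,|U\setminus F|\}$, find an $a$-point set $S\subseteq U\setminus F$ maximizing $\frac a2w(S)+dist(S,F)$.
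4. Output the most diverse of the sets $S\cup F$.

Step 3 is a maximum-weight matching problem with exactly $\lfloor a/2\rfloor$ edges, where $xy$ has weight $\frac a2dist(x,y)+dist(x,F)+dist(y,F)$. For odd $a$, we try every choice of the unmatched point. Each $\nu_u^T$ is a mixture of at most $|T|+1$ uniform distributions, found by sorting. Hence the algorithm uses $2^{\mathrm{poly}(L)}\mathrm{poly}(n,m)$ arithmetic operations. There are $2^{O(L^4\log L)}$ profiles, so the core-set size is $2^{O(L^4\log L)}$.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is $C(\varepsilon)=2^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ with the following property. For all $2\le k\le n$ and $m\ge1$, diversity maximization has a $(1/2-\varepsilon)$-approximate randomized composable core-set of size at most $\max\{k/m+2,C(\varepsilon)\}$. The distributed approximation factor is also at least $1/2-\varepsilon$, and the algorithms run in polynomial time for fixed $\varepsilon$.*

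Theorem 2 follows from the next two theorems. Take $L$ to be a sufficiently large integer of order $1/\varepsilon$. Use Distributed Pairs if $d>L^2$, and Distributed Profiles otherwise.

**Theorem 3.** *Distributed Pairs has approximation factor at least $\frac12-\frac6d-\frac3{2\sqrt d}$. If $n\ge2k$, its factor is at least $\frac12-\frac6d$.*

**Theorem 4.** *If $d\le L^2$, Distributed Profiles has approximation factor at least $\frac12-O(1/L)$.*

All constants hidden in $O(\cdot)$ are absolute. Both proofs rest on elementary metric inequalities, three of which we record here.

**Lemma 5.** *Let $S\subseteq N$ have $a\ge2$ points.*

*(a) Every point $y$ satisfies $dist(y,S)\ge Div(S)/(a-1)$.*

*(b) $\frac12Div(S)\le\frac a2w(S)\le Div(S)$.*

*(c) $N\setminus\mathrm{OPT}$ has diameter at most $2\,\mathrm{AvgOpt}$.*

*Proof.* For (a), sum the triangle inequality through $y$ over all pairs in $S$.

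For (b), a uniformly random matching with $\lfloor a/2\rfloor$ edges contains each pair with probability at least $1/a$, giving the first inequality. Summing $dist(y,S)\ge w(S)$ over $y\in S$ gives the second.

For (c), let $x\notin\mathrm{OPT}$. Optimality gives $dist(x,\mathrm{OPT}\setminus\{p\})\le dist(p,\mathrm{OPT})$ for each $p\in\mathrm{OPT}$. Summing over $p$ yields $dist(x,\mathrm{OPT})\le k\,\mathrm{AvgOpt}$. Now average the triangle inequality through the points of $\mathrm{OPT}$. ∎

## 3 ANALYSIS OF DISTRIBUTED PAIRS

*Proof of Theorem 3.* We may assume $d\ge2$. Let $\kappa=\lfloor k/2\rfloor$. Suppose the output $S$ consists of $Q\le\kappa$ pairs, of which $Z(t)$ are longer than $t$. The four distances between two pairs sum to at least twice the length of the longer pair. Therefore
$$Div(S)\ge\int_0^\infty\Big[Z+2\tbinom Q2-2\tbinom{Q-Z}2\Big]dt=\int_0^\infty Z(2Q-Z)\,dt.$$
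Put $\Phi=\int_0^\infty Z(2\kappa-Z)\,dt$. Any additional point contributes at least $\int Z\,dt$ to the diversity. Padding $S$ to $2\kappa$ points thus shows that $\Phi\le Div(\mathrm{OPT})$. Since also $\Phi\ge\kappa\int Z\,dt$,
$$Div(S)\ge\Phi-\frac{2(\kappa-Q)}{\kappa}Div(\mathrm{OPT}).\tag{1}$$

**The main term.** Fix $t$. Let $G$ be the graph on $\mathrm{OPT}$ joining points at distance greater than $t$, and let $e(t)$ be its number of edges. For $W\subseteq\mathrm{OPT}$, let $v(W)$ be the minimum size of a vertex cover of $G[W]$. Take $W=\mathrm{OPT}\cap T_1$ and $V=v(W)$.

Hajnal's lemma [9] says that, in a graph with independence number $\alpha$, the sizes of the union and of the intersection of all maximum independent sets sum to at least $2\alpha$. In $G[W]$, the intersection therefore has at least $|W|-2V$ vertices. So at most $2V$ vertices lie in some minimum vertex cover. Deleting such a vertex lowers $v$ by one, and deleting any other leaves it unchanged. Hence
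$$\mathbb E\big[V|W|-2V\big]\le\mathbb E\sum_{p\in W}v(W\setminus\{p\})=\frac1m\sum_{p\in\mathrm{OPT}}\mathbb E\,v(W\setminus\{p\})\le d\,\mathbb EV.$$
The graph $G[W]$ has at most $V|W|-V^2/2$ edges, so
$$2e(t)/m^2\le\mathbb E\big[2(d+2)V-V^2\big].\tag{2}$$

Let machine $i$ return $z_i$ pairs longer than $t$, so that $Z=\min\{\kappa,\sum_iz_i\}$. Either $2z_i\ge d$, or the endpoints of these pairs cover every pair of $T_i$ longer than $t$. Thus $2z_i\ge\min\{d,v(\mathrm{OPT}\cap T_i)\}$.

The function $\psi(y)=1-(1-y)_+^2$ is concave, nondecreasing, constant for $y\ge1$, and at least $2y-y^2$. By Jensen's inequality and (2),
$$\mathbb E\,\psi(Z/\kappa)\ge\frac1m\sum_i\mathbb E\,\psi(2z_i/d)\ge\mathbb E\,\psi\Big(\frac V{d+2}\Big)\ge\frac{2e(t)}{(k+2m)^2}.$$
Since $\Phi=\kappa^2\int\psi(Z/\kappa)\,dt$ and $\int e(t)\,dt=Div(\mathrm{OPT})$, we get
$$\mathbb E\Phi\ge\frac12\Big(\frac{k-1}{k+2m}\Big)^2Div(\mathrm{OPT})\ge\Big(\frac12-\frac3d\Big)Div(\mathrm{OPT}).$$

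**Missing pairs.** Machine $i$ returns at least $\frac12\min\{d,|T_i|-1\}$ pairs. Let $b=\mathbb E(d+1-|T_1|)_+$. As $\kappa\ge k/3$, we have $\mathbb E[2(\kappa-Q)/\kappa]\le3b/d$.

The variable $|T_1|$ dominates a binomial variable with mean $d$ and variance at most $d$, so $b\le1+\sqrt d/2$. If $n\ge2k$, it dominates a binomial $Y$ with mean $2d$ and variance at most $2d$. The inequality $(d+1-Y)_+\le(Y-2d)^2/(4(d-1))$ then gives $b\le1$. Substituting in (1) proves both claims. ∎

## 4 ANALYSIS OF DISTRIBUTED PROFILES

Assume $d\le M$, and fix the scale $\Delta$ with $16\,\mathrm{AvgOpt}\le\Delta<32\,\mathrm{AvgOpt}$. Then $k^2\Delta=O(Div(\mathrm{OPT}))$. We omit the superscript $X$ when $X=N$.

We first identify profiles on which a machine behaves as it would on all of $N$. We then show that each optimal point either can be recognized by its machine or can be imitated by a large subpopulation. Imitation loses some distance, but any such loss certifies that another candidate solution is good.

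### 4.1 Agreement between Machines

For a profile of length $t$ and $i\le u\le t$, define
$$D_{u,i}=\{x\in N:\varphi_{u,i}(x)\le\theta_i\},\qquad K_i=|D_{i,i}|/m.$$
Then $N=D_{u,1}\supseteq D_{u,2}\supseteq\dots\supseteq D_{u,u}$. Call the profile *admissible* if
$$|D_{u,i}|\le mK_i\quad(i\le u\le t),\qquad K_i\ge K\quad(i<t).$$
This implies $K_1\ge\dots\ge K_t$. An admissible profile is *heavy* if $K_t\ge K$, and *light* otherwise. Whenever $K_i\ge K$, all atoms of $\nu_i$ are at most $1/(mK_i)$, because $B_i(\theta)\supseteq D_{i,i}$ for $\theta\in I_i$.

Under admissibility, distances to $\nu_i$ need to be estimated accurately only on sets of size at most $|D_{i,i}|$. This removes the dependence on $n$.

**Lemma 6.** *Let $T$ contain each point independently with probability $1/m$, except possibly for one prescribed point that is always included. For each admissible $\pi$, the following holds with probability at least $1-\eta$.*

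*(a) If $\pi$ is heavy, then $T\neq\emptyset$ and $\|\nu_\pi^T-m\nu_\pi|_T\|_1\le\eta$, where $|_T$ denotes restriction to $T$.*

*(b) If $\pi$ is light, then $\{x\in T:\varphi^T_\pi(x)\le\gamma\}$ has at most $3K$ points and contains every $x\in T$ with $\varphi_\pi(x)=0$.*

*Proof.* Put $\tilde\nu_i=m\nu_i|_T$ and $z_i(\theta)=|B_i(\theta)\cap T|$. For each $i$ with $K_i\ge K$, we require three events:

- (E1) $|\delta(x,\tilde\nu_i)-\delta(x,\nu_i)|\le K_i^{-1/4}$ for all $x\in T\cap\bigcup_{u\ge i}D_{u,i}$.
- (E2) $T\cap D_{i,i}\ne\emptyset$, and $|T\cap D_{u,i}|\le3K_i$ for all $u\ge i$.
- (E3) $\frac1\gamma\int_{I_i}\big|1-mz_i(\theta)/|B_i(\theta)|\big|\,d\theta\le K_i^{-1/4}$.

If $\pi$ is light, we also require $|T\cap D_{t,t}|\le3K$.

Without a prescribed point, $\delta(x,\tilde\nu_i)$ is a sum of independent terms in $[0,1/K_i]$ with mean $\delta(x,\nu_i)\le1$. Conditioning on $x\in T$ does not affect it, and a prescribed point changes it by at most $1/K_i$. Apply Bernstein's inequality and sum over $x$ with weights $\Pr[x\in T]$. This shows that (E1) fails with probability at most $2(MK_i+1)e^{-\sqrt{K_i}/12}$.

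Each counting requirement fails with probability at most $e^{-K/3}$, by Chernoff's bound. The integrand in (E3) has expectation at most $2K_i^{-1/2}$, so (E3) fails with probability at most $2K_i^{-1/4}$. By the choice of $K$, these probabilities sum to less than $\eta$. Assume that all the events hold.

Let $\lambda=1/(8M)$ and $g_u=1/4-u\lambda\ge1/8$. We show by induction that, whenever $K_u\ge K$,
$$\|\nu_u^T-\tilde\nu_u\|_1+K_u^{-1/4}\le K_u^{-g_u}.\tag{3}$$
The integrand in (E3) is the $\ell_1$ distance between the uniform distribution on $B_i(\theta)\cap T$ and $m$ times the restriction to $T$ of the uniform distribution on $B_i(\theta)$. In particular, (E3) gives (3) for $u=1$.

Let $2\le u\le t$, assume (3) for smaller indices, and put $\xi=K_{u-1}^{-g_{u-1}}\le\gamma$. By (3) and (E1),
$$|\delta(x,\nu_j^T)-\delta(x,\nu_j)|\le\xi\qquad(j<u,\ x\in T\cap D_{u,j}).\tag{4}$$
We claim that
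$$B_u(\theta-\xi)\cap T\subseteq B_u^T(\theta)\subseteq B_u(\theta+\xi)\cap T\qquad(\theta\le\theta_u+2\gamma).\tag{5}$$
For $x\in T\cap D_{u,u-1}$, (4) gives $|\varphi_{u,u}^T(x)-\varphi_{u,u}(x)|\le\xi$, as needed. For any other $x\in T$, let $i<u$ be the first index with $x\notin D_{u,i}$. Then $\varphi_{u,i}(x)>\theta_i\ge\theta_u+3\gamma$. Since (4) applies to all $j<i$, also $\varphi^T_{u,i}(x)>\theta_u+2\gamma$. So $x$ belongs to none of the three sets, proving (5).

Suppose $K_u\ge K$. On $[\theta_u,\theta_u+3\gamma]$, the function $z_u$ is nondecreasing. By (E2), it lies between $1$ and $3K_{u-1}$ there, because $B_u(\theta_u+3\gamma)\subseteq D_{u,u-1}$. For $\theta\in I_u$, (5) shows that the uniform distributions on $B_u^T(\theta)$ and $B_u(\theta)\cap T$ have $\ell_1$ distance at most
$$2\Big(1-\frac{z_u(\theta-\xi)}{z_u(\theta+\xi)}\Big)\le2\ln z_u(\theta+\xi)-2\ln z_u(\theta-\xi).$$
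The right side telescopes when integrated over $I_u$. Together with (E3), this gives
$$\|\nu_u^T-\tilde\nu_u\|_1\le\frac{4\xi}\gamma\ln(3K_{u-1})+K_u^{-1/4}.$$
Our choice of $K$ ensures $(4/\gamma)\ln(3y)\le y^\lambda/3$ for all $y\ge K$. The left side of (3) is therefore at most $\frac13K_{u-1}^{-g_u}+2K_u^{-1/4}\le K_u^{-g_u}$. This completes the induction and proves (a).

Part (b) is immediate if $t=1$. Otherwise, (5) with $u=t$ and $\theta=\gamma$ gives $B_t(0)\cap T\subseteq B_t^T(\gamma)\subseteq D_{t,t}\cap T$. ∎

### 4.2 Exposed and Hidden Points

Call $p\in\mathrm{OPT}$ *exposed* if $\varphi_\pi(p)=0$ for some light profile $\pi$, and *hidden* otherwise. Let $E$ and $H$ be the sets of exposed and hidden points. For heavy $\pi$, note that $\nu_\pi(\mathrm{OPT})\le d/K\le\eta$.

In this subsection, assume $H\ne\emptyset$. The profile of length one is then heavy, so $n\ge Km>k$.

**Lemma 7.** *The set $H\cup(N\setminus\mathrm{OPT})$ has diameter at most $\Delta$. Hence $dist=\Delta\delta$ on this set.*

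*Proof.* By Lemma 5(c), $N\setminus\mathrm{OPT}$ has diameter at most $\Delta/8$. Suppose $p\in\mathrm{OPT}$ is farther than $\Delta/2$ from one of its points. Then $\delta(p,\nu_1)\ge3/8-\eta$, whereas $\delta(y,\nu_1)\le1/8+\eta$ for all $y\notin\mathrm{OPT}$.

Consider the profile of length two whose entry is $\delta(p,\nu_1)$ rounded down to a multiple of $\gamma$. It is admissible and has $D_{2,2}\subseteq\mathrm{OPT}$, so it is light and exposes $p$. Thus every hidden point is within $\Delta/2$ of every point outside $\mathrm{OPT}$. ∎

Define
$$\rho=\max_{\pi_1,\dots,\pi_L\text{ heavy}}\ \binom L2^{-1}\sum_{i<j}\delta(\nu_{\pi_i},\nu_{\pi_j}),$$
where repetitions are allowed. The next lemma shows that $\rho$ bounds the loss from imitating hidden points.

**Lemma 8.** *For distinct $p_1,\dots,p_\ell\in H$ with $\ell\le L$, there are heavy profiles whose distributions $\mu_1,\dots,\mu_\ell$ satisfy*
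$$\delta(p_i,\mu_i)\le\rho+\eta,\qquad \delta(\mu_i,\mu_j)\ge\delta(p_i,p_j)-\rho-2\eta.$$

*Proof.* We build one profile row by row. Initially all $\ell$ points are *unfinished*. At step $u$, each unfinished point $p$ proposes the row $(\delta(p,\nu_j))_{j<u}$, rounded down to multiples of $\gamma$. We choose a point $p$ whose proposal maximizes $|D_{u,u}|$, and append its row. If $\delta(p,\nu_u)\le\rho+\eta$, we declare $p$ finished and assign it the distribution $\nu_u$.

By induction, the profile is heavy after every step. Indeed, the point $p$ chosen at step $u$ was unfinished at each step $i<u$, and the set produced by its proposal at that step was exactly $D_{u,i}$. Hence $|D_{u,i}|\le|D_{i,i}|$, and the profile is admissible. It cannot be light, because $\varphi_{u,u}(p)=0$ and $p$ is hidden.

Every $x$ in the support of $\nu_u$ has $\varphi_{u,u}(x)\le\theta_u+2\gamma\le\eta-\gamma$. Consequently, the point $p$ chosen at step $u$ satisfies
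$$\delta(\nu_u,\nu_j)\ge\delta(p,\nu_j)-\eta\qquad(j<u).\tag{6}$$
If some point were chosen $L$ times without finishing, (6) would make the distributions of those steps pairwise more than $\rho$ apart. This contradicts the definition of $\rho$. So all points finish within $L^2=M$ steps, the permitted length of a profile.

The first claimed inequality is the finishing condition. For the second, let $q$ finish at step $j$ and $p$ at step $u>j$. By (6) and the triangle inequality,
$$\delta(\nu_u,\nu_j)\ge\delta(p,q)-\delta(q,\nu_j)-\eta\ge\delta(p,q)-\rho-2\eta.\qquad∎$$

### 4.3 From Distributions to a Solution

A *plan* consists of a set $E'\in\{\emptyset,E\}$ and a sequence of $h=k-|E'|$ heavy profiles $\pi_1,\dots,\pi_h$ with period $L$. Write $\mu_j=\nu_{\pi_j}$, and let $\mu_j^\circ$ be $\mu_j$ conditioned on $N\setminus\mathrm{OPT}$. These two distributions are within $\eta$ in total variation. The *value* of the plan is
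$$\mathrm{Val}=\frac12Div(E')+\sum_{j\le h}dist(E',\mu_j^\circ)+\Delta\sum_{i<j\le h}\delta(\mu_i,\mu_j).$$

**Lemma 9.** *For every plan, the output of Distributed Profiles has expected diversity at least $(1-O(\eta))\mathrm{Val}-O(\eta)Div(\mathrm{OPT})$.*

*Proof.* Call a machine *regular* if it holds at most $R$ points of $\mathrm{OPT}$. By Markov's inequality, this fails with probability at most $(d+1)/R\le\eta$, even conditioned on the machine holding a prescribed point.

A regular machine has $\tau\le2\,\mathrm{AvgOpt}$. Otherwise, its $R$ removed pairs and a farthest remaining pair would each contain an optimal point, by Lemma 5(c). So a regular machine either tries $\Delta$ or is *flat*, meaning $\tau<\eta\Delta$.

**Representatives.** Consider the points of $E'$ on a regular machine. If the machine tries $\Delta$, each such point reported in Step 2(a) represents itself. If it is flat, those in removed pairs represent themselves, and the others are represented by distinct spare points. Representatives are distinct, are determined by the clustering, and lie within $\eta\Delta$ of the points they represent. By Lemma 6(b), each point of $E'$ has a representative with probability at least $1-2\eta$.

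**Samples.** Write $X_j=X_j(\Delta,\pi_j)$, and let $T$ be the input of the machine of slot $j$. Put
$$\hat\mu_j=\nu^T_{\pi_j},\qquad\tilde\mu_j=m\mu_j|_T,\qquad\alpha_j=\|\hat\mu_j-\tilde\mu_j\|_1,$$
with $\hat\mu_j=0$ if $T$ is empty. Set $Y_j=X_j$ if the machine tries $\Delta$. Otherwise, for the analysis only, draw $Y_j$ independently from $\hat\mu_j$, leaving it undefined if $T$ is empty.

By Lemma 6(a), $\alpha_j\le\eta$ with probability at least $1-\eta$. We always have $\alpha_j\le2+|\|\tilde\mu_j\|_1-1|$, and $\|\tilde\mu_j\|_1$ has mean $1$ and variance at most $1/K$. Thus $\mathbb E\alpha_j$ and $\mathbb E\alpha_j^2$ are $O(\eta)$. For $i\ne j$ it follows that
$$\mathbb E\|\hat\mu_i\otimes\hat\mu_j-\tilde\mu_i\otimes\tilde\mu_j\|_1\le\mathbb E[\alpha_i+\alpha_j+\alpha_i\alpha_j]=O(\eta).$$
Now $\mathbb E\tilde\mu_j=\mu_j$. Distinct points are placed independently, so $\mathbb E[\tilde\mu_i\otimes\tilde\mu_j]$ agrees with $\mu_i\otimes\mu_j$ off the diagonal, whether or not the slots share a machine. The diagonal has $\mu_i\otimes\mu_j$-mass at most $1/K$. Hence the laws of $Y_j$ and $(Y_i,Y_j)$ are within $O(\eta)$ in total variation of $\mu_j^\circ$ and $\mu_i\otimes\mu_j$, respectively.

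**Collisions.** Call slot $j$ *good* if $X_j$ is defined, $dist(X_j,Y_j)\le\eta\Delta$, and $X_j$ differs from all representatives and all other $X_i$.

Condition on a clustering in which its machine is regular and $\alpha_j\le\eta$. Atoms of $\tilde\mu_j$ are at most $1/K$, so $|T|\ge K/2$. Each of $X_j$ and $Y_j$ then lies in any given set of $b$ points with probability at most $\eta+2b/K$. The machine holds at most $R+M$ representatives and other $X_i$, and these are independent of $X_j$. If it is flat, then $dist(X_j,Y_j)\le\tau$ unless one of these two points is among the at most $2R$ removed points. Therefore each slot is good with probability $1-O(\eta)$.

**Diversity.** Let $F=\{X_j:j\le h\}$, and let $S^*$ consist of the representatives outside $F$. The coordinator considers this $F$ with $a=|S^*|$. By Lemma 5(b), which is trivial for $a\le1$, its output has diversity at least
$$\tfrac12Div(S^*)+dist(S^*,F)+Div(F).$$
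This counts every pair of representatives with coefficient at least $1/2$. It counts with coefficient $1$ every pair of good slots, and every pair formed by a representative and a good slot. All these pairs are distinct.

Count a distance as zero if a representative is missing or a slot is not good. The expected distances are then at least:

- $(1-O(\eta))\,dist(q,q')-O(\eta\Delta)$, for $q,q'\in E'$;
- $\Delta\delta(\mu_i,\mu_j)-O(\eta\Delta)$, for slots $i\ne j$, since $dist\ge\Delta\delta$ and $0\le\delta\le1$;
- $(1-O(\eta))\,dist(q,\mu_j^\circ)-O(\eta\Delta)$, for $q\in E'$ and slot $j$.

For the last bound, apply the total variation estimate to $y\mapsto dist(q,y)\mathbf 1[y\notin\mathrm{OPT}]$. This function is at most $dist(q,\mu_j^\circ)+\Delta$, by Lemma 5(c). Summing the bounds and using $k^2\Delta=O(Div(\mathrm{OPT}))$ proves the lemma. ∎

*Proof of Theorem 4.* Write $\gtrsim$ for an inequality that holds up to an additive $O(\eta)Div(\mathrm{OPT})$. By Lemma 9, it suffices to find a plan with $\mathrm{Val}\gtrsim\frac12Div(\mathrm{OPT})$. If $H=\emptyset$, take $E'=E$. Otherwise, let $a=|E|$, $h=|H|$, and
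$$\Lambda=\frac12Div(E)+\Big(ah+\binom h2\Big)\Delta\rho.$$
We give one plan of value $\gtrsim Div(\mathrm{OPT})-\Lambda$ and another of value $\gtrsim\Lambda$. Both use the fact that, in any interval of integers, at most an $\eta$ fraction of the pairs are congruent modulo $L$.

**First plan.** Choose a uniformly random list of $\min\{h,L\}$ distinct hidden points, and extend it periodically to $p_1,\dots,p_h$. By averaging, some list satisfies
$$\sum_jdist(E,p_j)+\sum_{i<j}dist(p_i,p_j)\ge dist(E,H)+(1-\eta)Div(H).$$
Take $E'=E$ and the profiles that Lemma 8 gives for this list. By Lemmas 7 and 8, $dist(p_j,\mu_j^\circ)\le\Delta(\rho+2\eta)$. Hence, for all $q\in E$ and $i\ne j$,
$$dist(q,\mu_j^\circ)\ge dist(q,p_j)-\Delta(\rho+2\eta),\qquad \Delta\delta(\mu_i,\mu_j)\ge dist(p_i,p_j)-\Delta(\rho+2\eta).$$
The second inequality is trivial when $p_i=p_j$. Summing gives $\mathrm{Val}\gtrsim Div(\mathrm{OPT})-\Lambda$.

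**Second plan.** Take a list of $L$ heavy profiles attaining $\rho$. For any number $h'$ of slots, averaging over the orders of this list gives a periodic sequence with
$$\sum_{i<j\le h'}\delta(\mu_i,\mu_j)\ge(1-\eta)\binom{h'}2\rho.$$
If $\frac12Div(E)\le\binom a2\Delta\rho$, take $E'=\emptyset$ and $h'=k$. Then $\mathrm{Val}\gtrsim\binom k2\Delta\rho\ge\Lambda$.

Otherwise $a\ge2$, and Lemma 5(a) gives $dist(E,y)\ge a\Delta\rho$ for every point $y$. Taking $E'=E$ and $h'=h$ again gives $\mathrm{Val}\gtrsim\Lambda$.

The better of the two plans has value $\gtrsim\frac12Div(\mathrm{OPT})$. ∎

## 5 HARDNESS FOR CONSTANT-SIZE CORE-SETS

We say that a core-set is *computed from local distances* if a machine sees only $n,k,m$, the labels of its points, and the distances among them. We allow unlimited computation and shared randomness. The algorithms above and the algorithm of [6] are of this kind.

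**Theorem 10.** *For every $s\ge1$, all sufficiently large $k$, and all $m\ge k^2$, every randomized composable core-set of size $s$ computed from local distances has approximation factor at most $\frac12-\frac1{1000s^2}$.*

*Proof.* Let $b=120s^2$. The instance has $k$ *special* points and $b$ clusters of $m$ points each. Two special points are at distance $2$, two points of one cluster are at distance $1/k$, and all other distances are $1$. This is a metric, and $Div(\mathrm{OPT})=k(k-1)$. Assign labels by a uniformly random permutation.

A $k$-set with $yk$ special points has diversity at most
$$y^2k^2+y(1-y)k^2+\frac{(1-y)^2k^2}2\Big(1-\frac1b\Big)+\frac k2\le\frac{k^2}2\Big(1+2y^2-\frac1{2b}+\frac1k\Big),\tag{7}$$
where we used $(1-y)^2\ge\frac12-y^2$. Padding with cluster points extends this bound to smaller sets.

Fix special points $p\ne q$. With probability at least $1-2k/m$, each is the only special point on its machine. Condition on such a placement of the special points. Let $\sigma_p$ count the clusters with exactly one point on the machine of $p$, and define $\sigma_q$ likewise. Each is binomial with $b$ trials and success probability $\beta=(1-1/m)^{m-1}\ge1/e$.

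The point $p$ and these $\sigma_p$ singletons are each at distance $1$ from everything else on their machine, so they are interchangeable. Condition further on the clustering, the set of labels on each machine, and the algorithm's coins. The assignments of labels within different machines remain independent and uniform. Hence both $p$ and $q$ are reported with probability at most $s^2/((\sigma_p+1)(\sigma_q+1))$. By Cauchy–Schwarz, the expectation of this bound is at most
$$\mathbb E\frac{s^2}{(\sigma_p+1)^2}\le\mathbb E\frac{2s^2}{(\sigma_p+1)(\sigma_p+2)}\le\frac{2s^2}{(b+1)(b+2)\beta^2}\le\frac1{8b}.$$

If $Y$ special points are reported in total, it follows that $\mathbb E(Y/k)^2\le\frac1{8b}+\frac3k$. By (7), the expected ratio of the best solution in the union to $Div(\mathrm{OPT})$ is at most
$$\frac{k}{2(k-1)}\Big(1-\frac1{4b}+\frac7k\Big).$$
As $k\to\infty$, this tends to $\frac12-\frac1{960s^2}$. Some fixed labeling does no better than the average, which proves the theorem. ∎
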